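\documentclass{article}

\usepackage{amsthm}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[margin=20mm]{geometry}

\newcommand{\R}{\mathbb{R}}
\renewcommand{\vec}[1]{\boldsymbol{#1}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{A short consistency proof for an estimator of the Gaussian kernel matrix\\ from partially noisy data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
High dimensional noise leaves a bias in the Gaussian kernel matrix.
For data in which some of the vectors are noiseless, Aishima removed this bias by using the smallest eigenvalue of a Schur complement, and proved that the resulting estimator is strongly consistent when the target matrix is rank deficient.
We give a simpler proof of this theorem.
Instead of finding the limits of the Schur complement and its spectrum, we trap the required eigenvalue by checking that one diagonal shift of the kernel matrix is positive definite and that a slightly larger shift is not.
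The same argument covers fully noisy data and gives an error bound.
\end{abstract}

\noindent
{\em Keywords}: Gaussian kernel, positive definite matrices, rank deficiency, strong consistency

\noindent
{\em MSC}: 15A18, 15B48, 62H12, 65F15

\section{Introduction}
Many methods of data analysis see the data only through a Gaussian kernel matrix, so it matters whether this matrix can be recovered from noisy observations.
This paper concerns its recovery when the number $n$ of observations is fixed and their dimension $d$ grows.

We write $I_p$ for the identity matrix of order $p$, $[A]_{ij}$ for an entry of a matrix $A$, and $\|\cdot\|$ for the Euclidean norm or the spectral norm.
For a scale $c_d>0$, the Gaussian kernel matrix of $\vec{x}_1,\ldots,\vec{x}_n\in\R^d$ has the entries
\begin{align*}
[K(\vec{x}_1,\ldots,\vec{x}_n)]_{ij}=\exp\left(-\frac{\|\vec{x}_i-\vec{x}_j\|^2}{c_d}\right)\qquad(1\le i,j\le n).
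\end{align*}

El Karoui~\cite{Karoui2010} showed that high dimensional noise of a common magnitude asymptotically multiplies the off-diagonal entries by one constant.
Landa, Coifman, and Kluger~\cite{LCK2021} observed that unequal magnitudes produce a symmetric diagonal scaling of these entries, and cancelled it by doubly stochastic normalization.
Aishima~\cite{Aishima2026} recovered the kernel matrix itself in the rank deficient case.
His main theorem~\cite[Theorem~4]{Aishima2026} treats partial noise, with an estimator suggested by Demmel's constrained low rank approximation~\cite{Demmel1987}.
Its proof, the only earlier one known to us, forms the Schur complements of both the observed and the noiseless kernel matrices, relates their limits, and then passes to their eigenvalues.

Our aim is to prove that theorem without these steps.
We write the limit of the observed matrix as $H+\theta P$, where $H$ is singular and positive semidefinite, $P$ projects onto the noisy indices, and $\theta$ is the parameter to be estimated.
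For every $\delta>0$, the matrix $H+\delta P$ is positive definite, while the quadratic form of $H-\delta P$ is negative at a null vector of $H$.
Both facts survive a small perturbation, and together they force the estimate of $\theta$ to be accurate to within $\delta$.

On the side of linear algebra, the ingredients are classical.
Identifying noise by subtracting a diagonal matrix until a covariance matrix becomes singular is the idea of the Frisch scheme~\cite{GDS2008}.
Pencils such as $K-tP$ occur in the consistency theory of total least squares with some error-free variables~\cite{Shklyar2018}, and the stability of the eigenvalues of definite pencils is treated in general in~\cite{Stewart1979}.
Our contribution is to apply this viewpoint to Aishima's estimator.
No result from these works is needed in the proof.

Section~\ref{sec:setting} lists the hypotheses, and Section~\ref{sec:limit} finds the limit of the observed matrix.
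Section~\ref{sec:main} recalls the estimator and proves its consistency.
Section~\ref{sec:conclusion} concludes.

\section{Problem setting for partially noisy data}\label{sec:setting}
Fix integers $\ell\ge0$ and $m\ge1$ with $\ell+m=n$.
For each $d$, the observations are
\begin{align*}
\vec{x}_i=\vec{s}_i+\vec{\xi}_i\in\R^d\quad(1\le i\le n),\qquad \vec{\xi}_1=\cdots=\vec{\xi}_\ell=\vec{0},
\end{align*}
with signals $\vec{s}_i$ and random noise $\vec{\xi}_i$.
All limits are taken as $d\to\infty$.
An $n\times n$ matrix $A$ is split into blocks $A_{11},A_{12},A_{21},A_{22}$, with $A_{11}$ of order $\ell$ and $A_{22}$ of order $m$.
If $\ell=0$, only $A_{22}$ is present, and conditions on the other blocks are void.

\begin{assumption}\label{as:signal}
Each sequence $d^{-1}\vec{s}_i^{\top}\vec{s}_j$ converges, and $d^{-1}c_d\to\gamma\in(0,\infty)$.
\end{assumption}

\begin{assumption}\label{as:noise}
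There is a constant $\bar{\sigma}^2$ such that, with probability one, for all $j>\ell$ and all $i$,
\begin{align*}
d^{-1}\|\vec{\xi}_j\|^2\to\bar{\sigma}^2,\qquad
d^{-1}\vec{s}_i^{\top}\vec{\xi}_j\to0,\qquad
d^{-1}\vec{\xi}_i^{\top}\vec{\xi}_j\to0\quad(i\ne j).
\end{align*}
\end{assumption}

By Assumption~\ref{as:signal}, each $\|\vec{s}_i-\vec{s}_j\|^2/c_d$ converges, so the target matrix
\begin{align*}
G=\lim_{d\to\infty}K(\vec{s}_1,\ldots,\vec{s}_n)
\end{align*}
exists.
It is positive semidefinite by the usual Fourier argument: for $\vec{z}\in\R^n$ and a normal vector $\vec{g}\sim N(\vec{0},2c_d^{-1}I_d)$,
\begin{align*}
\vec{z}^{\top}K(\vec{s}_1,\ldots,\vec{s}_n)\vec{z}
=\mathbb{E}\,\Bigl|\sum_{j=1}^n z_j\exp\bigl(\sqrt{-1}\,\vec{g}^{\top}\vec{s}_j\bigr)\Bigr|^2\ge0.
\end{align*}

\begin{assumption}\label{as:rank}
The matrix $G$ is singular, and its block $G_{11}$ is nonsingular.
\end{assumption}

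These are the hypotheses of~\cite[Theorem~4]{Aishima2026}, except that we allow $\ell=0$ and do not ask that $\lim d^{-1}\|\vec{s}_i\|^2$ be positive.

\section{Asymptotic form of the Gaussian kernel matrix}\label{sec:limit}
Abbreviate $K=K(\vec{x}_1,\ldots,\vec{x}_n)$, and put
\begin{align*}
P=\begin{bmatrix}0&0\\0&I_m\end{bmatrix},\qquad
D_t=\begin{bmatrix}I_\ell&0\\0&\sqrt{1-t}\,I_m\end{bmatrix}\quad(t<1),\qquad
\theta=1-\exp(-2\bar{\sigma}^2/\gamma),\qquad
H=D_\theta GD_\theta.
\end{align*}
The following lemma is the diagonal scaling of~\cite[\S2]{LCK2021}.
A block version is~\cite[Lemma~2]{Aishima2026}.

\begin{lemma}\label{lem:limit}
Assumptions~\ref{as:signal} and~\ref{as:noise} imply that $K\to H+\theta P$ with probability one.
\end{lemma}
\begin{proof}
Both $K$ and $H+\theta P$ have unit diagonal.
For $i\ne j$, Assumption~\ref{as:noise} gives
\begin{align*}
\|\vec{x}_i-\vec{x}_j\|^2=\|\vec{\xi}_i\|^2+\|\vec{s}_i-\vec{s}_j\|^2+\|\vec{\xi}_j\|^2+o(d).
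\end{align*}
Since $\exp(-\|\vec{\xi}_i\|^2/c_d)\to[D_\theta]_{ii}$ for every $i$, it follows that $[K]_{ij}\to[D_\theta]_{ii}[G]_{ij}[D_\theta]_{jj}=[H]_{ij}$.
\end{proof}

\section{Strong consistency of the estimator by a test of positive definiteness}\label{sec:main}

\subsection{Existing estimator and its relation to diagonal shifts}
The estimator of~\cite[\S4.3]{Aishima2026} is obtained from $K$ in two steps.

\vspace{10pt}

\noindent
[Aishima's estimator]
\begin{itemize}
\item Find the smallest eigenvalue $\tau_1$ of $S=K_{22}-K_{21}K_{11}^{-1}K_{12}$.
\item Return
\begin{align}\label{eq:estimator}
\widetilde{K}=
\begin{bmatrix}
K_{11}&(1-\tau_1)^{-1/2}K_{12}\\
(1-\tau_1)^{-1/2}K_{21}&(1-\tau_1)^{-1}(K_{22}-I_m)+I_m
\end{bmatrix}
=D_{\tau_1}^{-1}(K-\tau_1P)D_{\tau_1}^{-1}.
\end{align}
\end{itemize}
It is defined when $K_{11}$ is nonsingular and $\tau_1<1$.
All we need to know about $\tau_1$ is the following form of a textbook criterion~\cite[\S A.5.5]{BV2004}.

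\begin{lemma}\label{lem:test}
For $t\in\R$, the matrix $K-tP$ is positive definite if and only if $K_{11}$ is positive definite and $t<\tau_1$.
\end{lemma}
\begin{proof}
Either condition makes $K_{11}$ positive definite.
For $\vec{z}=(\vec{u},\vec{v})\in\R^\ell\times\R^m$, the invertible change of variables $(\vec{u},\vec{v})\mapsto(\vec{y},\vec{v})$ with $\vec{y}=\vec{u}+K_{11}^{-1}K_{12}\vec{v}$ then gives
\begin{align*}
\vec{z}^{\top}(K-tP)\vec{z}=\vec{y}^{\top}K_{11}\vec{y}+\vec{v}^{\top}(S-tI_m)\vec{v}.
\end{align*}
This form is positive definite exactly when $t<\tau_1$.
\end{proof}

\subsection{Strong consistency for rank deficient targets}
The next statement is~\cite[Theorem~4]{Aishima2026} for $\ell\ge1$, and~\cite[Theorem~2]{Aishima2026} for $\ell=0$.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:signal}--\ref{as:rank} hold.
Then, with probability one, $\widetilde{K}$ is defined for all large $d$, and
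\begin{align*}
\lim_{d\to\infty}\widetilde{K}=G=\lim_{d\to\infty}K(\vec{s}_1,\ldots,\vec{s}_n).
\end{align*}
\end{theorem}
\begin{proof}
Fix an outcome for which $E=K-H-\theta P$ tends to zero; by Lemma~\ref{lem:limit}, almost every outcome qualifies.
Like $G$, the matrix $H=D_\theta GD_\theta$ is positive semidefinite and singular, and its leading block $H_{11}=G_{11}$ is positive definite.
Choose $\vec{w}\ne\vec{0}$ with $H\vec{w}=\vec{0}$.

Let $\delta>0$.
Then $H+\delta P$ is positive definite, because both summands are positive semidefinite and the form of $H$ is positive definite on $\ker P=\R^\ell\times\{\vec{0}\}$.
Hence, for all large $d$,
\begin{align}\label{eq:small}
|\vec{z}^{\top}E\vec{z}|<\vec{z}^{\top}(H+\delta P)\vec{z}\qquad\text{for every }\vec{z}\ne\vec{0}.
\end{align}
For such $d$, the matrix $K-(\theta-\delta)P=H+\delta P+E$ is positive definite.
The matrix $K-(\theta+\delta)P$ is not, since $H\vec{w}=\vec{0}$ gives
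\begin{align*}
\vec{w}^{\top}\bigl(K-(\theta+\delta)P\bigr)\vec{w}=\vec{w}^{\top}E\vec{w}-\vec{w}^{\top}(H+\delta P)\vec{w}<0.
\end{align*}
By Lemma~\ref{lem:test}, $K_{11}$ is positive definite and $\theta-\delta<\tau_1\le\theta+\delta$.

Thus $\tau_1\to\theta<1$.
So $\widetilde{K}$ is eventually defined, $K-\tau_1P\to H$, and \eqref{eq:estimator} yields $\widetilde{K}\to D_\theta^{-1}HD_\theta^{-1}=G$.
\end{proof}

\begin{remark}
Lemma~\ref{lem:limit} only condenses the corresponding calculation in~\cite{Aishima2026}; the simplification comes after it.
The original proof goes on to compute the limit of $S$ (Theorem~3 there), to deduce the limits of its eigenvalues (Corollary~2), and to transfer the rank deficiency of $G$ to the Schur complement of the signals (\S\S4.1 and~4.3).
Inequality~\eqref{eq:small} replaces all three steps.
We use neither the continuity of $K_{11}^{-1}$ nor that of eigenvalues, and the Schur complement of the signals never appears.

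The proof also shows why the bias in $K_{12}$, discussed in~\cite[Remark~3]{Aishima2026}, is harmless.
That bias is absorbed into $H$, and the convergence $\tau_1\to\theta$ holds for any singular positive semidefinite $H$ with nonsingular leading block.
It requires no matching of the bias factors in different blocks.
\end{remark}

\begin{remark}
The proof contains an error bound.
Let $\kappa>0$ be the smallest eigenvalue of $H+P$.
For $0<\delta\le1$, the right-hand side of~\eqref{eq:small} is at least $\delta\kappa\|\vec{z}\|^2$, so \eqref{eq:small} holds if $\|E\|/\kappa<\delta\le1$.
Therefore
\begin{align*}
|\tau_1-\theta|\le\|E\|/\kappa\qquad\text{whenever }\|E\|<\kappa.
\end{align*}
Since the right-hand side of~\eqref{eq:estimator} is a smooth function of the pair $(K,\tau_1)$ for $\tau_1<1$, we also get $\|\widetilde{K}-G\|=O(\|E\|)$.
The estimator thus converges to $G$ at least at the rate at which $K$ converges to its biased limit.
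\end{remark}

\section{Conclusion}\label{sec:conclusion}
We have reproved the strong consistency of Aishima's estimator in its full generality.
The eigenvalue $\tau_1$ is the point at which $K-tP$ ceases to be positive definite, and testing the two values $t=\theta\pm\delta$ locates it.
This one argument handles partial and full noise, shows that the estimator is eventually defined, and bounds its error.

\end{document}
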